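# FedMHT: Near-Optimal Traffic by Multilevel Hard-Threshold Compression in High-Dimensional Convex Federated Learning with Compressible Gradients

Claude

*Autonomous unpublished manuscript*

**Abstract.** Hard-threshold compression with Error-Feedback (EF) is a cheap way to reduce communication in Federated Learning (FL). Its known guarantees, however, grow with the dimension $d$ and do not bound the traffic. We determine the total traffic of convex, possibly non-smooth and non-IID FL when the true local gradients lie in a ball of a permutation- and sign-invariant norm. The noise may be dense and needs only a bounded variance $\sigma^2$.

Let $K$ be the number of signed indices that describe one such gradient to Euclidean error $\eta$, in a sense defined below, and let $R$ bound the norm of a minimizer. We propose FedMHT, a multilevel hard-threshold compressor. Under full participation, it reaches expected error $O(R\eta)$ in the number of rounds that the standard analysis gives for uncompressed FedAVG. If each client draws $s$ samples, all clients together send
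$$\tilde O\big(K(1+\sigma^2/(s\eta^2))\big)$$
bits. When $K$ lies between a large constant and a small constant times $d$, every interactive protocol needs this traffic, up to logarithmic factors and a constant factor in the error.

Thus, once $s\ge\sigma^2/\eta^2$, the whole training run costs about as much as one gradient. Memoryless compressors of single stochastic gradients need $\Omega(K\sigma^2/\eta^2)$ bits in the same regime. We also prove dimension-free bounds for a single threshold and for Top-$k$, and upper bounds for $\ell_2$-regularized and smooth non-convex problems.

## I. Introduction

Sparsification with EF is a standard remedy for the communication bottleneck of FL. Each client uploads the large entries of its accumulated update and keeps the rest as a residual. Top-$k$ fixes how many entries are uploaded. The hard-threshold compressor fixes how large they must be, and needs only one pass over the vector [2], [3].

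Lu et al. [1] observed that a fixed threshold loses accuracy when the stepsize decays on non-IID data. Their compressor, $\gamma$-FedHT, ties the threshold to the stepsize and usually outperforms Top-$k$ at equal traffic in their experiments. Their theory does not address this trade-off. It charges every coordinate for a full residual, so the compression term is proportional to $d$, and it does not count the transmitted entries. Top-$k$ is in a similar position. For non-smooth convex problems with gradient norm at most $G$, the known guarantee for error $\varepsilon$ is $O(dR^2G^2/\varepsilon^2)$ entries per client, the same as without compression [6].

We therefore ask: *how many bits are needed in total to keep the convergence rate of FedAVG, and can thresholds attain this number?*

We answer both questions for high-dimensional convex problems with compressible true gradients. As an example, suppose that all true local gradients have $\ell_p$ norm at most $G$, where $1\le p<2$. Suppose also that all clients participate and that the number of rounds is at least a constant times that of the standard FedAVG guarantee. For $\varepsilon\le c_pRG$ and $d\ge C_p(RG/\varepsilon)^{2p/(2-p)}$, the optimal traffic, summed over all clients and rounds, is
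$$\tilde\Theta_p\left(\Big(\frac{RG}{\varepsilon}\Big)^{\frac{2p}{2-p}}\Big(1+\frac{\sigma^2R^2}{s\,\varepsilon^2}\Big)\right). \tag{1}$$
The dimension and the number of clients enter only through logarithms.

Our contributions are the following.

- We propose FedMHT and prove the upper bound for every symmetric norm, under convexity and full participation (Theorem 1). A client makes $O(\log 2n)$ threshold passes per round, where $n$ is the number of clients.
- We prove the matching high-dimensional lower bound for all interactive protocols (Theorem 2). It separates EF polynomially from every memoryless compressor of single stochastic gradients, biased or unbiased.
- In the convex case, we show that one threshold suffices when each client has enough samples, and we give a dimension-free guarantee for Top-$k$ under full participation (Theorem 3).
- With a decaying residual, we treat $\ell_2$-regularized convex problems and smooth non-convex problems (Theorems 4 and 5). In the regularized $\ell_p$ case, the smallest exponent for which a horizon-independent schedule $\lambda_t^2\propto\gamma_t^\alpha$ keeps the $O(1/t)$ rate in every dimension is $\alpha=2/(2-p)$. We do not claim that the non-convex bound is optimal.

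## II. Preliminaries

**The optimization problem:** The clients minimize $f=\sum_{i=1}^np_if_i$ on $\mathbb R^d$, where $p_i>0$ and $\sum_ip_i=1$. Training starts at $x_0=0$. We write $\|\cdot\|$ for the Euclidean norm, $\mathbb E_t$ for the expectation given everything before round $t$, and $\bar x=\frac1T\sum_{t<T}x_t$.

**Local updates:** In round $t$, each client participates independently with probability $\nu$. A participant runs $E$ SGD steps on $f_i$ from $x_t$, with stepsize $\gamma_t/E$. Its update $u_t^i$ is $1/\nu$ times the difference between $x_t$ and its last local iterate. An absent client has $u_t^i=0$. Uncompressed FedAVG [4] subtracts $u_t=\sum_ip_iu_t^i$ from $x_t$.

**The hard-threshold compressor:** To count bits, we round the surviving entries toward zero, in the spirit of [3]:
$$C_\lambda(w)_j=\lambda\,\mathrm{sign}(w_j)\,\lfloor|w_j|/\lambda\rfloor .$$
The output is a list of *tokens*, each a signed index worth $\pm\lambda$. For $\Delta=C_\lambda(w)$,
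$$\|w-\Delta\|_\infty<\lambda,\qquad \|w-\Delta\|^2+\|\Delta\|^2\le\|w\|^2,\qquad \#\text{tokens}\le\|\Delta\|^2/\lambda^2. \tag{2}$$
The unrounded operator $w_j\mathbf 1\{|w_j|\ge\lambda\}$ also satisfies (2), with entries in place of tokens. Theorems 3–5 therefore apply to it as well.

**Protocols and traffic:** A protocol has finitely many slots. In each slot, a client selected from the history posts a message from a countable set or stays silent. The message may depend on that client's oracle answers, the history, and private and public randomness. Everyone sees all messages. The output is a function of the transcript and the public randomness.

The *traffic* is the expected length of a prefix-free encoding of the whole transcript, where the code may depend on the public randomness. Information carried by timing is thus paid for. Our algorithms label each message with its round and sender, so a message takes $O(\log(2ndT))$ bits. Broadcasting these same messages lets every client reproduce the model.

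## III. Motivation

### A. The Cost of One Gradient

Let $\mathcal G$ be a ball of a norm that is invariant under permutations and sign changes of the coordinates. Put $G=\max_{g\in\mathcal G}\|g\|$. Let $\phi$ be the Huber function, equal to $z^2$ for $|z|\le1$ and to $2|z|-1$ otherwise. For a resolution $\theta>0$, define
$$K(\theta)=\max_{g\in\mathcal G}\sum_j\phi(g_j/\theta),\qquad \eta(\theta)=\theta\sqrt{K(\theta)} .$$
For every $g\in\mathcal G$, the vector $C_\theta(g)$ has at most $K(\theta)$ tokens and is within $\eta(\theta)$ of $g$. So $K$ is the cost of one gradient at accuracy $\eta$. By continuity, $\eta$ takes every value in $(0,G]$. Since $\phi$ is convex and $\phi(0)=0$,
$$K(\theta')\le(\theta/\theta')K(\theta)\qquad\text{for }\theta'\ge\theta. \tag{3}$$

**Power-law gradients.** Sorted gradient entries often decay like a power law [10]. Let $\mathcal G$ be the $\ell_p$ ball of radius $G$, with $1\le p<2$. Then
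$$\min\{d,\lfloor(G/\theta)^p\rfloor\}\le K\le2(G/\theta)^p .$$
Hence $K=\Theta_p\big((G/\eta)^{2p/(2-p)}\big)$ whenever $1\le K<d$.

**Dense data.** If $\|g\|_1\le G_1$ on $\mathcal G$, then $K\le2G_1/\theta$, and so $K\le4G_1^2/\eta^2$. Consider a convex $1$-Lipschitz loss of $\langle a,x\rangle$, such as the logistic or hinge loss. Suppose that on each client
$$\mathbb E\|a\|^2\le1,\qquad \mathbb E aa^\top\preceq\Lambda\,\mathrm{diag}(\mathbb E aa^\top).$$
Every sign vector $z$ satisfies $\langle z,\nabla f_i(x)\rangle\le\mathbb E|\langle z,a\rangle|\le\sqrt\Lambda$. Thus $G_1=\sqrt\Lambda$ works at every $x$, even if every stochastic gradient is fully dense. This is why we do not assume that the noise is compressible.

### B. The Difficulty of Linear Speedup

Suppose that each client has $m$ times fewer samples than it would need to average out its own noise. This happens whenever $m$ clients are used to train $m$ times faster. Our bound for a single threshold then gives $O(mK)$ tokens per client, mostly caused by noise that cancels at the server. Subsampling these tokens only reduces the bound on the total to $O(m^2K)$, while the lower bound is $\Omega(mK)$.

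The *average* residual crosses the threshold only $O(K)$ times. The difficulty is that nobody holds this average.

## IV. The Multilevel Hard-Threshold Compression in FL

We begin with one threshold.

> **Algorithm 1 (single threshold).** The inputs are stepsizes $\gamma_t$, thresholds $\lambda_t$, a residual decay $\beta$, a weight decay $\mu$, and probabilities $\rho_i\in[p_i,1]$. Residuals start at zero. In round $t$:
>
> 1. Client $i$ sets $w=(1-\beta\gamma_t)e_t^i+u_t^i$, then $\Delta_t^i=C_{\lambda_t}(w)$ and $e_{t+1}^i=w-\Delta_t^i$.
> 2. It uploads $\Delta_t^i$ with probability $\rho_i$ and discards it otherwise.
> 3. The server sets $x_{t+1}=(1-\mu\gamma_t)x_t-\sum_{i\text{ uploaded}}(p_i/\rho_i)\Delta_t^i$.

For $\beta=\mu=0$ and $\rho_i=1$, this is hard-threshold FedAVG with vanilla EF. All our schedules satisfy $(1-\beta\gamma_t)\lambda_{t-1}\le\lambda_t$, so an absent client has nothing to send.

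FedMHT runs this compressor at the thresholds $\lambda,2\lambda,\dots,2^J\lambda$. The differences between adjacent residuals act as digits. Fine digits change often but are small, so they are rarely reported. Coarse digits are reported more often. The reports tell the server when the average residual is large.

> **Algorithm 2 (FedMHT).** The inputs are $\gamma$, $\lambda$, $m=4^J$ and $A$. Put $\rho_i=\min\{1,mp_i\}$ and $q_{i\ell}=\min\{1,A4^\ell p_i\}$. Client $i$ keeps residuals $e^{i,0},\dots,e^{i,J}$, and the server keeps a vector $z$. All start at zero. The *digits* are $D_j^{i,\ell}=e_j^{i,\ell+1}-e_j^{i,\ell}$ for $\ell<J$. In round $t$:
>
> 1. **Compress.** For each $\ell$, client $i$ sets $\Delta_t^{i,\ell}=C_{2^\ell\lambda}(e^{i,\ell}+u_t^i)$ and adds $u_t^i-\Delta_t^{i,\ell}$ to $e^{i,\ell}$.
> 2. **Upload.** With probability $\rho_i$ it uploads $\Delta_t^{i,J}$, and the server adds $(p_i/\rho_i)\Delta_t^{i,J}$ to $z$.
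> 3. **Report.** If a digit changed in Step 1, the client withdraws its standing report of that digit, if any. With probability $q_{i\ell}$ it reports the new value.
> 4. **Poll.** The server forms $\hat z_j=z_j+\sum(p_i/q_{i\ell})D_j^{i,\ell}$, summing over standing reports. For each $j$ with $|\hat z_j|\ge3\lambda$:
>    - With probability $\rho_i$, client $i$ sends a random token $\pm2^J\lambda$ with mean $e_j^{i,J}$. The server adds $p_i/\rho_i$ times this token to $z_j$.
>    - The server subtracts $z_j$ from coordinate $j$ of the model.
>    - Coordinate $j$ of $z$ and of all residuals is set to zero, and its reports are erased.

All coins are fresh and independent. A digit is a multiple of $2^\ell\lambda$ with magnitude below $3\cdot2^\ell\lambda$. It therefore lies in $2^\ell\lambda\{0,\pm1,\pm2\}$.

## V. Theoretical Analysis

### A. Regularity Assumptions

**Assumption 1** (Bounded noise). Given the past, an oracle call of client $i$ at $x$ has mean $\nabla f_i(x)$ and total variance at most $\sigma^2$. Different clients sample independently. For non-smooth convex $f_i$, the symbol $\nabla f_i(x)$ denotes a subgradient.

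**Assumption 2** (Compressible true gradients). All (sub)gradients of all $f_i$ lie in $\mathcal G$.

**Assumption 3** (Convexity). Every $f_i$ is convex.

We assume no further similarity between clients. Put
$$M=G+\frac{\sigma}{\sqrt E},\qquad V=G^2+\frac{M^2}{\nu}\sum_ip_i^2+4GM\,\mathbf 1\{E>1\}.$$

### B. Convergence Rate and Traffic

In Theorems 1–3, $f$ has a minimizer $x^*$ with $\|x^*\|\le R$. We fix $\theta$, write $K=K(\theta)$ and $\eta=\eta(\theta)$, and use
$$\gamma=\frac R{\eta T},\qquad \lambda=\gamma T\theta=\frac R{\sqrt K}. \tag{4}$$

**Theorem 1** (Convergence and traffic of FedMHT). *Let Assumptions 1–3 hold, with $\nu=1$, $K\ge1$ and $T\ge V/\eta^2$. Let $J\ge0$ be the smallest integer with $m=4^J\ge M^2/(\eta^2T)$, and let $A=(8J+2)\ln(4dT^2)$. Then Algorithm 2 satisfies*
$$\mathbb Ef(\bar x)-f(x^*)\le130R\eta .$$
*With $s=ET$, its traffic is*
$$O\Big(K\Big(1+\frac{\sigma^2}{s\eta^2}\Big)\log^4(2ndT)\Big).$$

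**Remark 1.** The standard analysis of uncompressed FedAVG gives error $R\sqrt{V/T}$, so Theorem 1 keeps that rate. For $E=1$ and equal weights, $V\le3(G^2+\sigma^2/n)$, which is linear speedup.

**Theorem 2** (Lower bounds). *There are absolute constants $c,C>0$ such that the following holds whenever $C\le K\le d/C$. Suppose that, on every instance of Assumptions 1–3 with $\|x^*\|\le R$, a protocol has traffic at most $N$ and expected error at most $R\eta/1600$.*

*(a) For every $n\ge1$, we have $N\ge cK\log(d/K)$.*

*(b) If each client makes at most $s$ oracle calls, then $N\ge K\sigma^2/(s\eta^2)$.*

*(c) If the protocol is deterministic, $\sigma=0$ and $p_i=1/n$, then $N\ge cnK$.*

*The same bounds hold for minimizing $f+\frac\mu2\|\cdot\|^2$ under Assumptions 1–3 to accuracy $\mu^2\mathbb E\|\hat x-x^*\|^2\le\eta^2/6400$.*

**Remark 2.** Parts (a) and (b) match Theorem 1 up to logarithmic factors in traffic and a constant factor in accuracy. For $\ell_p$ balls, rescaling $\eta$ by a constant changes $K$ by a constant, which gives (1).

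**Remark 3.** Call a compressor *memoryless* if each message depends only on one fresh stochastic gradient and the public history. The hard instance in (b) has identical clients, so each oracle call can be assigned to a new client. Taking $s=1$ shows that memoryless compressors need $K\sigma^2/\eta^2$ bits, however many rounds they use.

**Theorem 3** (Single threshold and Top-$k$). *Let Assumptions 1–3 hold and let $T\ge6M^2/(\nu\eta^2)$. Run Algorithm 1 with (4) and $\beta=\mu=0$.*

*(a) The expected error of $\bar x$ is at most $6R\eta$, and client $i$ uploads at most $4\rho_iK$ tokens in expectation.*

*(b) If $\nu=1$ and $C_\lambda$ is replaced by Top-$k$ with $kT\ge K$, the expected error is at most $20R\eta$.*

**Remark 4.** With $\rho_i=p_i$, all clients together upload at most $4K$ tokens in expectation. If $K\ge C$, $d\ge K^2$, and $n,T$ are polynomial in $d$, this matches Theorem 2(a) up to constants. With $\rho_i=1$, vanilla EF matches Theorem 2(c) up to one logarithm.

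**Remark 5.** If $\|g\|_1\le G_1$ on $\mathcal G$, Top-$k$ reaches error $\varepsilon\le RG$ in $O\big(R^2(M^2+G_1^2/k)/\varepsilon^2\big)$ rounds. The choice $G_1^2=dG^2$ is always valid and recovers the known factor $d/k$ [5], [6]. For the dense data of Section III-A, that factor becomes $1+\Lambda/k$.

**Theorem 4** (Strongly convex case). *Let Assumptions 1–3 hold, and let $x^*$ minimize $f+\frac\mu2\|\cdot\|^2$. For $\alpha\ge1$, run Algorithm 1 with $\beta=\mu$ and*
$$\gamma_t=\frac{4\alpha}{\mu(t+4\alpha)},\qquad \lambda_t^2=\lambda_0^2(\mu\gamma_t)^\alpha .$$
*Put $\theta_t=\mu\lambda_t$. For every $t\ge0$,*
$$\mu^2\,\mathbb E\|x_{t+1}-x^*\|^2\le60\Big(\eta(\theta_t)^2+\frac{4\alpha M^2}{\nu(t+4\alpha)}\Big).$$
*Through round $t$, client $i$ uploads in expectation*
$$\rho_i\cdot O_\alpha\Big(K(\theta_t)+\frac{M^2}{\nu(t+1)\theta_t^2}\Big)$$
*tokens. For $\alpha=1$, the second term carries an extra factor $\ln(t+4)$.*

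**Remark 6.** Take the $\ell_p$ ball, fix $\lambda_0$, and let $1\le\alpha\le2/(2-p)$. The squared error is $O(t^{-\alpha(2-p)/2})$ and the token count is $O(t^{\alpha p/2})$. By Theorem 2(a), each such schedule has the optimal traffic exponent for its accuracy in high dimension.

The error exponent is exact. Let $\sigma=0$, $\nu=1$ and $f_i=-\langle a,\cdot\rangle$, where $a$ has $\lfloor(G/\theta_t)^p\rfloor\le d$ entries equal to $\theta_t/2$ and all other entries zero. Residual entries stay at most $\lambda_t/2$ in magnitude, so nothing is sent through round $t$. The squared error is then $\|a\|^2/\mu^2$. Hence $\alpha=2/(2-p)$ is the smallest exponent that keeps the $1/t$ rate in every dimension.

**Theorem 5** (Non-convex case). *Let Assumptions 1 and 2 hold. Let every $f_i$ be $L$-smooth, and let $f(0)-\inf f\le F_0$ with $F_0>0$. Fix $\theta$, and run Algorithm 1 with $\beta=L$, $\mu=0$ and*
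$$\lambda=\frac\theta L,\qquad \gamma=\frac{\nu\eta^2}{LM^2},\qquad T=\Big\lceil\frac{F_0}{\gamma\eta^2}\Big\rceil .$$
*Then $\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le46\eta^2$. Client $i$ uploads at most $2\rho_iK(1+LF_0/\eta^2)$ tokens in expectation.*

### C. Basic Lemmas

Write $\mathbb E_tu_t^i=\gamma_th_t^i$ and $h_t=\sum_ip_ih_t^i$. These vectors are averages of gradients, so they lie in $\mathcal G$. The noises of the local steps are martingale differences, and clients are conditionally independent. Hence
$$\mathbb E_t\|u_t^i\|^2\le\frac{\gamma_t^2M^2}\nu,\qquad \mathbb E_t\|u_t\|^2\le\gamma_t^2\Big(G^2+\frac{M^2}\nu\sum_ip_i^2\Big). \tag{5}$$
Likewise, each local iterate $x'$ satisfies $\mathbb E_t\|x'-x_t\|\le\gamma_tM\mathbf 1\{E>1\}$. If $f_i$ is convex, then
$$f_i(x_t)-f_i(x)\le\langle\nabla f_i(x'),x_t-x\rangle+2G\|x'-x_t\|.$$
Averaging gives, for every $x$,
$$f(x_t)-f(x)\le\langle h_t,x_t-x\rangle+2\gamma_tGM\,\mathbf 1\{E>1\}. \tag{6}$$

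The first lemma replaces the usual bound $\|e\|^2\le d\lambda^2$.

**Lemma 1.** *Let $h\in\mathcal G$, $\theta,\lambda>0$ and $B\ge\max\{1,\|e\|_\infty/\lambda\}$. Then*
$$2\langle h,e\rangle\le\frac\theta\lambda\big(B\lambda^2K(\theta)+\|e\|^2\big).$$

*Proof.* We have $\phi(z)=\max_{|r|\le1}(2zr-r^2)$. For $|r|\le B$, it follows that $2zr-r^2\le B^2\phi(z/B)\le B\phi(z)$. Take $z=h_j/\theta$ and $r=e_j/\lambda$, and sum over $j$. ∎

The next two lemmas use (4), under which $\gamma\theta/\lambda=1/T$ and $\lambda^2K=R^2$. For an adapted sequence $(e_t)$ with $e_0=0$, define
$$B(e)=\frac1T\sum_{t<T}\mathbb E\max\{1,\|e_t\|_\infty/\lambda\}.$$

**Lemma 2** (Energy). *Suppose that $\|e_{t+1}\|^2+\Psi_t\le\|e_t+w_t\|^2$, where $\Psi_t\ge0$ and $\mathbb E_tw_t\in\gamma\mathcal G$. For every $t\le T$,*
$$\mathbb E\|e_t\|^2+\sum_{t'<t}\mathbb E\Psi_{t'}\le3\Big(B(e)R^2+\sum_{t'<T}\mathbb E\|w_{t'}\|^2\Big).$$

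*Proof.* Denote the left side by $a_t$. Expanding the square and applying Lemma 1 gives
$$a_{t+1}\le\Big(1+\frac1T\Big)a_t+\frac{R^2}T\,\mathbb E\max\{1,\|e_t\|_\infty/\lambda\}+\mathbb E\|w_t\|^2 .$$
Now use $a_0=0$ and $(1+1/T)^T\le3$. ∎

**Lemma 3** (Virtual sequence). *Let Assumptions 1–3 hold and $T\ge V/\eta^2$. Suppose that $y_t=x_t-e_t$ satisfies $y_{t+1}=y_t-u_t-\xi_t$, where $\xi_t$ has mean zero given the past and $u_t$. Then*
$$\mathbb Ef(\bar x)-f(x^*)\le\frac\eta{2R}\Big((2+B(e))R^2+\max_{t<T}\mathbb E\|e_t\|^2+\sum_{t<T}\mathbb E\|\xi_t\|^2\Big).$$

*Proof.* By (5) and (6),
$$\mathbb E_t\|y_{t+1}-x^*\|^2\le\|y_t-x^*\|^2-2\gamma\big(f(x_t)-f(x^*)\big)+\gamma^2V+2\gamma\langle h_t,e_t\rangle+\mathbb E_t\|\xi_t\|^2 .$$
Bound the inner product by Lemma 1 and sum over $t$. The claim follows from $\gamma T=R/\eta$, from $\gamma^2VT\le R^2$, and from Jensen's inequality. ∎

### D. Proof of Theorem 1

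The definition of $m$ and the condition $T\ge V/\eta^2$ give
$$m\sum_ip_i^2\le4,\qquad m\le8+\frac{8\sigma^2}{s\eta^2}. \tag{7}$$
In particular, $m\le4n$.

**Step 1: Tokens at each level.** By (2), the residual $e^{i,\ell}$ satisfies the hypothesis of Lemma 2 with $w_t=u_t^i$ and $\Psi_t=\|\Delta_t^{i,\ell}\|^2$, because clearing a coordinate only reduces its norm. Also $B(e^{i,\ell})\le2^\ell\le m$, and $\sum_t\mathbb E\|u_t^i\|^2\le\gamma^2TM^2\le mR^2$. Therefore
$$\sum_t\mathbb E\|\Delta_t^{i,\ell}\|^2\le6mR^2. \tag{8}$$
So level $\ell$ of each client produces at most $6mK/4^\ell$ tokens in expectation.

**Step 2: The aggregate residual.** Put $r=z+\sum_ip_ie^{i,J}$. Let $r_t$ be its value at the start of round $t$, and $r_t'$ its value just before the polls of that round. Then
$$r_t'=r_t+u_t+\xi_t',$$
where $\xi_t'$ is the mean-zero error of the random uploads. Since $p_i^2(1/\rho_i-1)\le p_i/m$, (8) gives
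$$\sum_t\mathbb E\|\xi_t'\|^2\le6R^2. \tag{9}$$

A poll of $j$ sets $r_j$ to zero and subtracts $r'_{t,j}+\xi''_{t,j}$ from the model. The error $\xi''_{t,j}$ has conditional mean zero. By (7), its conditional variance is at most
$$\sum_i\frac{p_i^2\,m\lambda^2}{\rho_i}\le\lambda^2\Big(1+m\sum_ip_i^2\Big)\le5\lambda^2. \tag{10}$$
Set $\xi''_{t,j}=0$ when $j$ is not polled. Then $y_t=x_t-r_t$ satisfies $y_{t+1}=y_t-u_t-\xi_t'-\xi_t''$.

**Step 3: Accuracy of the reports.** Just before the polls of round $t$, let $\chi_j^{i,\ell}$ indicate a standing report, and put
$$\delta_{t,j}=\sum_i\sum_{\ell<J}p_iD_j^{i,\ell}\Big(\frac{\chi_j^{i,\ell}}{q_{i\ell}}-1\Big).$$
The digits of client $i$ sum to $e_j^{i,J}-e_j^{i,0}$. Hence
$$|\hat z_j-r'_{t,j}|=\Big|\delta_{t,j}-\sum_ip_ie_j^{i,0}\Big|\le|\delta_{t,j}|+\lambda. \tag{11}$$
We claim that, for $a\ge1$,
$$\Pr\big(|\delta_{t,j}|>a\lambda\big)\le2T(4dT^2)^{-a}. \tag{12}$$

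The reports affect the model, which affects later digits, so independence needs an argument. Draw all randomness in advance, with one reporting coin for each round, client, level and coordinate. Fix $t_0\le t$. Consider a modified run in which coordinate $j$ is not polled in rounds $t_0,\dots,t-1$.

In the modified run, the reporting coins of coordinate $j$ from rounds $t_0,\dots,t$ affect no iterate or residual before the polls of round $t$. Condition on all other randomness. Suppose that $t_0=0$ or that $j$ was polled in round $t_0-1$; this event is determined by the conditioning. Each nonzero digit then has a fixed value and last changed in a fixed round of $[t_0,t]$. It has a standing report exactly when the coin of that round succeeded.

Thus $\delta_{t,j}$ is, conditionally, a sum of independent mean-zero terms. Terms with $q_{i\ell}=1$ vanish. The others have magnitude at most $2\lambda/A$, and their variances sum to at most
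$$\sum_{\ell<J}\sum_i\frac{p_i(2^{\ell+1}\lambda)^2}{A4^\ell}=\frac{4J\lambda^2}A .$$
Bernstein's inequality bounds the tail in the modified run by
$$2\exp\Big(-\frac{Aa^2}{8J+4a/3}\Big)\le2(4dT^2)^{-a}.$$

Now let $t_0-1$ be the last round before $t$ in which the true run polled $j$, with $t_0=0$ if there is none. For this $t_0$, the two runs coincide up to the polls of round $t$. A union bound over the at most $T$ values of $t_0$ proves (12).

**Step 4: Polls and convergence.** Integrating (12) gives $\mathbb E\|\delta_t\|_\infty\le2\lambda$. By (11), an unpolled coordinate has $|r_{t+1,j}|\le4\lambda+|\delta_{t,j}|$. Hence $B(r)\le6$.

Apply Lemma 2 to $r$, with $w_t=u_t+\xi_t'$ and $\Psi_t=\sum_{j\text{ polled}}(r'_{t,j})^2$. By (5) and (9), $\sum_t\mathbb E\|w_t\|^2\le7R^2$. Therefore
$$\mathbb E\|r_t\|^2+\sum_{t'<t}\mathbb E\Psi_{t'}\le39R^2 .$$

By (11), a poll with $|\delta_{t,j}|\le\lambda$ contributes at least $\lambda^2$ to $\Psi_t$. By (12), the expected number of pairs $(t,j)$ with $|\delta_{t,j}|>\lambda$ is at most $1/2$. The expected number of polls is therefore at most $40K$, and (10) gives $\sum_t\mathbb E\|\xi_t''\|^2\le200R^2$. Lemma 3 now yields
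$$\mathbb Ef(\bar x)-f(x^*)\le\tfrac12(8+39+206)R\eta\le130R\eta .$$

**Step 5: Traffic.** Since $\sum_i\rho_i\le m$, there are in expectation at most $6mK$ uploaded tokens and $40mK$ poll responses.

A digit of level $\ell$ changes during compression only if level $\ell$ or $\ell+1$ produces a token. Its reporting coin is independent of whether it changes. The expected number of level-$\ell$ reports is thus at most
$$\sum_iA4^\ell p_i\cdot\frac54\cdot\frac{6mK}{4^\ell}=7.5\,AmK .$$
There are no more withdrawals than reports. The total is at most $(46+15AJ)mK$ messages, each of $O(\log(2ndT))$ bits. Together with (7), this proves the theorem. ∎

### E. Proof of Theorem 2

**A spread vector.** We first construct $v$ with
$$2v\in\mathcal G,\qquad \|v\|=\eta/8,\qquad \|v\|_\infty^2\le\theta^2/8=8\|v\|^2/K. \tag{13}$$
By convexity and symmetry, $\mathcal G$ is closed under shrinking coordinates and under averaging over a set of coordinates. Let $g\ge0$ attain $K$. Write $g=g'+g''$, where $g'$ holds the entries that are at most $\theta$. Then $\eta^2\le\|g'\|^2+2\theta\|g''\|_1$.

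If $\|g'\|^2\ge\eta^2/2$, take $g'$. Otherwise $b=\|g''\|_1/\theta$ satisfies $\max\{1,K/4\}\le b\le K\le d$, and $g''$ has at most $b$ nonzero entries. In this case, average $g''$ over $\lceil b\rceil$ coordinates that contain its support. The squared norm of the result is $b^2\theta^2/\lceil b\rceil\ge\eta^2/8$.

Either way we obtain a vector of $\mathcal G$ with entries at most $\theta$ and squared norm at least $\eta^2/8$. Scaling it by a factor of at most $1/\sqrt8$ gives (13).

**Reduction to estimation.** Put $\mu_0=\|v\|/R$ and
$$\psi(x)=\max_{g\in\mathcal G/2}\Big\{\langle g,x\rangle-\frac{\|g\|^2}{2\mu_0}\Big\}.$$
Then $\nabla\psi(x)$ is the projection of $\mu_0x$ onto $\mathcal G/2$, so $\psi$ is convex and $\mu_0$-smooth. Let $f_i=\psi-\langle a_i,\cdot\rangle$, where $a_i\in\mathcal G/2$ and $\|a_i\|\le\|v\|$. Assumptions 2 and 3 hold. With $\bar a=\sum_ip_ia_i$, the point $\bar a/\mu_0$ is a minimizer of norm at most $R$.

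For the output $\hat x$, put $\hat a=\nabla\psi(\hat x)$. Smoothness gives $\|\hat a-\bar a\|^2=\|\nabla f(\hat x)\|^2\le2\mu_0(f(\hat x)-\min f)$. Hence
$$\mathbb E\|\hat a-\bar a\|^2\le\|v\|^2/100. \tag{14}$$
In the regularized case, $f_i=-\langle a_i,\cdot\rangle$ and $\hat a=\mu\hat x$ give (14) directly.

Let $\Pi$ be the transcript together with the public randomness. Given the public randomness, the transcript has entropy at most $N$ bits. Its probability given the clients' data is a product of one factor per client. So independent client data remain independent given $\Pi$.

**Part (a).** Let all $a_i$ equal $a$, obtained from $v$ by uniformly random signs and a uniformly random permutation. Fix a unit vector $w$, and let $S=\{j:w_j^2>1/\sqrt{dK}\}$. Then $|S|\le\sqrt{dK}$.

Outside $S$, Hoeffding's inequality for the signs gives
$$\Pr\Big(\sum_{j\notin S}w_ja_j\ge\frac{\|v\|}4\Big)\le e^{-\sqrt{dK}/32}.$$
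Inside $S$, the inner product is at most $\|a_S\|$. By (13), $Z=K\|a_S\|^2/(8\|v\|^2)$ is a sum of terms in $[0,1]$ sampled without replacement. Its mean is at most $\frac K8\sqrt{K/d}$. The Chernoff bound $\Pr(Z\ge z)\le(e\,\mathbb EZ/z)^z$ holds for such sums [19], so
$$\Pr\big(\|a_S\|\ge\|v\|/4\big)\le\big(16e\sqrt{K/d}\big)^{K/128}.$$
For large $C$, these two bounds give
$$\Pr\big(\langle w,a\rangle\ge\|v\|/2\big)\le q:=2(K/d)^{K/512}.$$

By (14), $\|\hat a-a\|\le\|v\|/2$ with probability at least $24/25$. On that event, $\langle\hat a/\|\hat a\|,a\rangle\ge\|v\|/2$. If $a$ and $\Pi$ were independent, this last inequality would have probability at most $q$. Data processing for relative entropy yields
$$N\ge I(a;\Pi)\ge\tfrac{24}{25}\log_2(1/q)-1\ge cK\log(d/K).$$

**Part (b).** Assume $\sigma>0$ and work on the support of $v$. Let all $a_i$ equal $(\omega_jv_j)_j$. The $\omega_j$ are independent with density $\cos^2(\pi\omega/2)$ on $[-1,1]$, whose Fisher information is $\pi^2$. Let the oracle noise be Gaussian, with independent coordinates of variances $\sigma^2v_j^2/\|v\|^2$.

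Since $\psi$ is known, an oracle call amounts to one noisy observation of $\bar a$. Give each client its $s$ observations in advance. Their score $S^i$ with respect to $\omega$ has law $\mathcal N(0,\tau^2I)$ given $\omega$, where $\tau^2=s\|v\|^2/\sigma^2$.

Put $Y^i=\mathbb E[S^i\mid\omega,\Pi]$. The score of $\Pi$ is $\sum_iY^i$. Let $I_j$ be the second moment of its $j$-th coordinate. For $i\ne i'$, conditional independence gives
$$\mathbb E\langle Y^i,Y^{i'}\rangle=\mathbb E\langle S^i,S^{i'}\rangle=0 .$$
A law with mean $y$ has relative entropy at least $\|y\|^2/(2\tau^2)$ from $\mathcal N(0,\tau^2I)$. With information measured in nats,
$$\sum_jI_j=\sum_i\mathbb E\|Y^i\|^2\le2\tau^2\sum_iI(S^i;\Pi\mid\omega)\le2\tau^2N .$$
The last step uses the independence of the $S^i$ given $\omega$.

The van Trees inequality [18] states that every estimator of $\omega_j$ from $\Pi$ has Bayes risk at least $1/(\pi^2+I_j)$. This is at least $\pi^{-2}-I_j\pi^{-4}$. Multiply by $v_j^2$, sum over $j$, and use (13) and (14):
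$$\frac{\|v\|^2}{100}\ge\frac{\|v\|^2}{\pi^2}-\frac{\theta^2\tau^2N}{4\pi^4}.$$
Hence $N\ge\sigma^2/(s\theta^2)=K\sigma^2/(s\eta^2)$.

**Part (c).** Let each $a_i$ range over the cube $Q=\prod_j\{\pm v_j\}$, with uniform measure $P$. There are at most $2^N$ transcripts. One of them therefore has a preimage $Q_1\times\dots\times Q_n$ with $\prod_iP(Q_i)\ge2^{-N}$. By (14), its estimate $\hat a$ is within $\|v\|/10$ of the mean of every tuple in this product.

For uniform $w\in Q$, put $X_i=\min_{a\in Q_i}\|a-w\|^2$. Using the nearest points as the tuple gives
$$\|w-\hat a\|^2\le\frac2n\sum_iX_i+\frac{\|v\|^2}{50}.$$
Since $\mathbb E\|w-\hat a\|^2\ge\|v\|^2$, we obtain $\frac1n\sum_i\mathbb EX_i\ge0.49\|v\|^2$.

Flipping $w_j$ changes $X_i$ by at most $4v_j^2$, and $\sum_j(4v_j^2)^2\le128\|v\|^4/K$. The bounded-differences inequality gives
$$P(Q_i)=\Pr(X_i=0)\le\exp\Big(-\frac{K(\mathbb EX_i)^2}{64\|v\|^4}\Big).$$
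Multiplying over $i$ and applying Cauchy–Schwarz yields $N\ge nK/300$. ∎

### F. Proof of Theorem 3

For Algorithm 1, put $e_t=\sum_ip_ie_t^i$ and $y_t=x_t-e_t$. Let $\xi_t$ be the mean-zero error of the random uploads. Since $\rho_i\ge p_i$,
$$\mathbb E\|\xi_t\|^2\le\Psi_t:=\sum_ip_i\mathbb E\|\Delta_t^i\|^2,\qquad \mathbb E\|e_t\|^2\le\Phi_t:=\sum_ip_i\mathbb E\|e_t^i\|^2. \tag{15}$$
Here $y_{t+1}=y_t-u_t-\xi_t$, and convexity gives $B(e)\le\sum_ip_iB(e^i)$. The condition on $T$ implies $T\ge V/\eta^2$ and $\sum_t\mathbb E\|u_t^i\|^2\le R^2/6$.

For the hard threshold, $B(e^i)=1$. Lemma 2 bounds both $\mathbb E\|e_t^i\|^2$ and $\sum_t\mathbb E\|\Delta_t^i\|^2$ by $4R^2$. By (2), each client produces at most $4K$ tokens in expectation. Lemma 3 bounds the error by $\frac12(3+4+4)R\eta$.

For Top-$k$, the middle inequality of (2) still holds, and $\|e_{t+1}^i\|_\infty\le\|\Delta_t^i\|/\sqrt k$. Write $\sum_t\mathbb E\|\Delta_t^i\|^2=b^2R^2$, which is finite by (5). Cauchy–Schwarz and $kT\ge K$ give $B(e^i)\le1+b$. Lemma 2 then gives $b^2\le3(7/6+b)$, so $b\le4$. Thus $B(e^i)\le5$, and the bound of Lemma 2 is at most $16R^2$. Lemma 3 bounds the error by $\frac12(7+16+16)R\eta$. ∎

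### G. Proof of Theorems 4 and 5

In both theorems, put $\kappa_t=\beta\gamma_t\le1$ and $\theta_t=\beta\lambda_t$. Define
$$Z_t=\lambda_t^2K(\theta_t)+\frac{\kappa_tM^2}{\nu\beta^2}.$$
In Theorem 4, Bernoulli's inequality gives $\lambda_t^2/\lambda_{t-1}^2\ge1-\kappa_t/4$. In Theorem 5, $\lambda_t$ is constant. In both cases $\|(1-\kappa_t)e_t^i\|_\infty\le\lambda_t$.

Apply Lemma 1 to this vector with $B=1$. Using (2), (5) and $(1+\kappa)(1-\kappa)^2\le1-\kappa$, we obtain
$$\Phi_{t+1}+\Psi_t\le(1-\kappa_t)\Phi_t+\kappa_tZ_t. \tag{16}$$
The same inequality holds for each client separately.

**Theorem 4, accuracy.** The vector $g^*=-\mu x^*$ is a subgradient of $f$ at $x^*$, so $g^*\in\mathcal G$. The virtual sequence satisfies
$$y_{t+1}-x^*=(1-\kappa_t)(y_t-x^*)-(u_t-\gamma_tg^*)-\xi_t .$$
We expand the square and use three estimates.

- By (6) and convexity, $\langle h_t-g^*,x_t-x^*\rangle\ge-2\gamma_tM^2$.
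- By (5), $\mathbb E\|u_t-\gamma_tg^*\|^2\le4\gamma_t^2M^2/\nu$.
- By Lemma 1, applied to $h_t$ and to $-g^*$, we have $2\gamma_t\mathbb E\langle h_t-g^*,(1-\kappa_t)e_t\rangle\le2\kappa_t\big(\lambda_t^2K(\theta_t)+\Phi_t\big)$.

With $X_t=\mathbb E\|y_t-x^*\|^2$, these and (15) give
$$X_{t+1}\le(1-\kappa_t)X_t+2\kappa_t\Phi_t+\Psi_t+8\kappa_tZ_t .$$
Add four times (16). For $W_t=X_t+4\Phi_t$, this gives
$$W_{t+1}\le(1-\kappa_t)X_t+(4-2\kappa_t)\Phi_t+12\kappa_tZ_t\le(1-\kappa_t/2)W_t+12\kappa_tZ_t .$$

We prove $W_{t+1}\le48Z_t$ by induction. For $t=0$, it follows from the first inequality, since $\kappa_0=1$ and $\Phi_0=0$. For $t\ge1$, we have $Z_t\ge(1-\kappa_t/4)Z_{t-1}$, because $K(\theta_t)\ge K(\theta_{t-1})$ and $\kappa_t/\kappa_{t-1}\ge1-\kappa_t/4$. Since $1-\kappa_t/2\le(1-\kappa_t/4)^2$,
$$W_{t+1}\le48(1-\kappa_t/4)Z_t+12\kappa_tZ_t=48Z_t .$$
Finally, $\mathbb E\|x_{t+1}-x^*\|^2\le\frac54X_{t+1}+5\Phi_{t+1}\le60Z_t$.

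**Theorem 4, tokens.** Divide the single-client form of (16) by $\lambda_t^2$. The residual terms telescope, because $(1-\kappa_t)/\lambda_t^2\le1/\lambda_{t-1}^2$. The expected number of tokens produced through round $t$ is thus at most
$$\sum_{r\le t}\kappa_rK(\theta_r)+\frac{M^2}\nu\sum_{r\le t}\frac{\kappa_r^2}{\theta_r^2}.$$
By (3), $K(\theta_r)\le K(\theta_t)\sqrt{(r+4\alpha)/(t+4\alpha)}$, so the first sum is at most $8\alpha K(\theta_t)$. The second sum equals
$$\frac{4\alpha\kappa_t}{\theta_t^2}\sum_{r\le t}\frac{(r+4\alpha)^{\alpha-2}}{(t+4\alpha)^{\alpha-1}} .$$
The remaining sum is $O_\alpha(1)$ for $\alpha>1$, and at most $\ln(t+4)$ for $\alpha=1$.

**Theorem 5.** Here $\kappa=\nu\eta^2/M^2$ and $Z_t=2\eta^2/L^2$. Summing (16) gives
$$\frac{L^2}T\sum_{t<T}\Big(\Phi_t+\frac{\Psi_t}\kappa\Big)\le2\eta^2. \tag{17}$$
Its single-client form bounds the tokens produced by $2\kappa TK\le2K(1+LF_0/\eta^2)$.

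The virtual sequence satisfies $y_{t+1}=y_t-u_t+\kappa e_t-\xi_t$. Its mean step is $-\gamma w_t$, where $w_t=h_t-Le_t$. Smoothness and the bound on the local iterates give
$$\|w_t-\nabla f(y_t)\|\le2L\|e_t\|+\kappa M .$$
Since $L\gamma\le1$, the descent lemma yields
$$\mathbb Ef(y_{t+1})\le\mathbb Ef(y_t)-\frac\gamma2\mathbb E\|\nabla f(y_t)\|^2+\frac\gamma2\big(8L^2\Phi_t+2\kappa^2M^2\big)+\frac L2\Big(\frac{\gamma^2M^2}\nu+\Psi_t\Big).$$
Sum over $t$, using $\kappa^2M^2\le\eta^2$, $L\gamma M^2/\nu=\eta^2$ and $F_0/(\gamma T)\le\eta^2$. Since $\|\nabla f(x_t)\|^2\le2\|\nabla f(y_t)\|^2+2L^2\|e_t\|^2$, we get
$$\frac1T\sum_{t<T}\mathbb E\|\nabla f(x_t)\|^2\le10\eta^2+\frac{L^2}T\sum_{t<T}\Big(18\Phi_t+\frac{2\Psi_t}\kappa\Big)\le46\eta^2,$$
where the last step is (17). ∎

## VI. Related Works

**Thresholds and EF:** Threshold compression with a residual goes back at least to Strom [3]. Sahu et al. [2] prove that a hard threshold minimizes the total error on a fixed sequence of vectors, a model that leaves out the feedback. Their convergence bounds, like those of [1], contain a term proportional to $d$. We take the virtual sequence from [5], [7] and the decaying residual from [8].

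Islamov et al. [6] give tight non-smooth rates for worst-case contractive compressors. Theorem 3(b) improves on these rates for Top-$k$ by using its greedy choice. Richtárik et al. [9] show that greedy sparsification helps when each feature is held by few clients. Moayedikia [11] obtains dimension-free buffer bounds for a compressed-momentum recursion, with an additive term in the convergence bound.

**Traffic of distributed optimization:** When the *stochastic* gradients are bounded in $\ell_1$, the importance sampling of Wangni et al. [12] already gives a dimension-free count. Remark 3 shows that no memoryless method can match our traffic under strong dense noise. Acharya et al. [13] obtain traffic logarithmic in $d$ by passing sparsified iterates serially between machines. They assume IID data and, for general convex losses, an $\ell_1$-bounded model. The works [14], [15] study oracles whose answers are quantized one at a time, which corresponds to $s=1$.

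**Lower-bound tools:** Theorem 2(a) is an entropy estimate of the kind known for symmetric sequence spaces [16]. The proof of Theorem 2(b) follows the Fisher-information method of Barnes, Han and Özgür [17]. The underlying cost of distributed Gaussian mean estimation is known [20]. What is new is that these estimation bounds are attained for non-smooth, non-IID optimization at the uncompressed round count.

**Thresholding the average:** Sketched-SGD [21] finds large aggregate coordinates with a sketch in every round and then polls them. FedMHT replaces these sketches with event-triggered reports. It draws on randomized distributed counting [22] and multilevel sampling [23]. The coupling behind (12) is a form of sketch switching [24].

## VII. Conclusion

For high-dimensional convex FL with true gradients in a symmetric ball and full participation, the total traffic is $K(1+\sigma^2/(s\eta^2))$, up to logarithmic factors and a constant factor in accuracy. FedMHT attains it at the standard convergence rate of FedAVG, using only threshold passes and random sampling. With enough samples per client, a single threshold suffices.

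Our results are theoretical, and the parameter choices use bounds on the problem constants. Three questions remain open here: the optimal traffic when $K$ exceeds $d$, the multilevel guarantee under partial participation, and whether the factor $LF_0/\eta^2$ in Theorem 5 is necessary.
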